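\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE{\bf A short proof of consistency for the\\[2mm] Kozachenko--Leonenko entropy estimates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small
{\bf Abstract} A short proof is given of the Bulinski--Dimitrov theorems on the asymptotic unbiasedness and $L^2$-consistency of the Kozachenko--Leonenko estimates of the Shannon differential entropy. Small nearest neighbor distances are controlled by a union bound, and large ones by counting disjoint balls. No maximal inequality or concentration inequality is involved. The argument needs only two logarithmic moments, so one of the three original hypotheses is removed and the other two are weakened.}

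\vskip0.2cm
\noindent
{\small {\bf Key words} Differential entropy; Kozachenko--Leonenko estimates; nearest neighbor distances; uniform integrability; mean square consistency}

\vskip0.2cm
\noindent
{\bf MR (2020) Subject Classification} 60F25, 62G20, 62H12

\section{Introduction}

Entropy has been a basic measure of uncertainty since the work of C.~Shannon \cite{Shannon}. For a random vector $\xi$ in $\mathbb{R}^d$ with Lebesgue density $f$, the (differential) entropy is
$$
H=H(f):=-\int_{\mathbb{R}^d}f(x)\log f(x)\,dx=-\e\log f(\xi),
$$
where logarithms are natural and $0\log 0:=0$. Its estimation from independent copies $X_1,\ldots,X_N$ of $\xi$ is needed, for instance, in goodness-of-fit testing and in the evaluation of mutual information, see \cite{Beirlant}, \cite{Kraskov}.

L.F.~Kozachenko and N.N.~Leonenko \cite{KL} proposed an estimate $H_N$ which averages the logarithms of the rescaled nearest neighbor distances. For smooth densities its rates of convergence and asymptotic normality are studied in \cite{Berrett}, \cite{Delattre}. Without smoothness the limit law of each summand is still easy to find. The difficulty is to pass to the limit in its moments, since the logarithm is unbounded both at zero and at infinity.

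M.D.~Penrose and J.E.~Yukich \cite[Theorem 2.4]{PY13} derived $L^2$-consistency from a general law of large numbers, in a setting where $\|\xi\|$ has a finite moment of some positive order. G.~Biau and L.~Devroye \cite[Chapter 7]{BiauDevroye} treated densities with bounded support. A.~Bulinski and D.~Dimitrov \cite{BD} proved asymptotic unbiasedness and $L^2$-consistency under three integral conditions, two of which concern the largest and the smallest local averages of $f$. They bound the moments conditionally on $X_1=x$ and then integrate over $x$. In \cite{BD2} they extended this method to $k$ nearest neighbors and relaxed the remaining condition.

The work closest to ours, and the shortest treatment of comparable generality that we know, is due to L.~Devroye and L.~Gy\"orfi \cite{DG}. For finite $H$ they showed that $\e|H_N-H|\to0$ if and only if $\e\log(1+\|\xi\|)<\infty$. They split $H_N$ into two sums, one formed by the probabilities of the nearest neighbor balls and the other by the averages of $f$ over these balls. Concentration of the first sum comes from an inequality of Efron--Stein type and a covering of $\mathbb{R}^d$ by cones. The second sum is handled by maximal functions and maximal inequalities.

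Our aim is to prove both theorems of \cite{BD} without this splitting and without these tools. We bound the tails of the nearest neighbor distance of $X_1$ \emph{without fixing the position of $X_1$}. For small distances we fix the neighbor instead, so that the value $f(X_1)$ appears in place of a local average. For large distances we count the isolated points of the whole sample, which requires no lower bound on $f$.

The ingredients themselves are familiar. Combining a limit law for two summands with uniform integrability is the scheme of \cite{PY03} and \cite{BD}, and our Step 3 is the calculation made in \cite[Section 4]{BD}. Packing disjoint balls is a classical way to bound nearest neighbor distances; for geometric bounds of this kind see \cite[Chapter 2]{BiauDevroye}, \cite{LLC}, \cite{PY11}. For bounded $f$, the estimate for small distances is essentially the one in the proof of \cite[Lemma 3.2]{PY11}. What we add is that the truncated forms \eqref{small} and \eqref{large} of these two bounds hold for every density and supply all the integrability required.

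Section 2 contains the statements, and Sections 3 and 4 contain the proofs. The comparison of our hypotheses with those of \cite{BD} is carried out in the Appendix.

\section{Main results}

Let $X_1,X_2,\ldots$ be independent copies of $\xi$, and fix a finite Borel version of $f$. Denote by $\|\cdot\|$ the Euclidean norm, by $B(x,r)$ the closed ball with center $x$ and radius $r$, and by $V_d$ the volume of $B(0,1)$. For $N\geq2$ and $1\leq i\leq N$ put
$$
\rho_i:=\min_{j\leq N,\,j\neq i}\|X_i-X_j\|,\qquad W_i:=(N-1)V_d\rho_i^d,\qquad \zeta_i(N):=\log W_i+\gamma,
$$
where $\gamma:=-\int_0^\infty e^{-t}\log t\,dt$ is the Euler constant. The variables $\rho_i$ and $W_i$ depend on $N$ and are a.s.\ positive. The Kozachenko--Leonenko estimate is
$$
H_N:=\frac1N\sum_{i=1}^N\zeta_i(N).
$$
Write $\log^+t:=\log\max\{t,1\}$. For $p\geq1$ we use the condition
$$
({\rm L}_p)\qquad\qquad \e\big(\log^+f(\xi)\big)^p<\infty\quad\mbox{and}\quad \e\big(\log^+\|\xi\|\big)^p<\infty.
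$$

\begin{Thm}\label{th1}
Under $({\rm L}_1)$ the variables $\log f(\xi)$ and $H_N$, $N\geq 2$, are integrable, and
\begin{equation}\label{main1}
\e H_N\to H,\quad N\to\infty.
\end{equation}
\end{Thm}

\begin{Thm}\label{th2}
Under $({\rm L}_2)$ one has
\begin{equation}\label{main2}
\e(H_N-H)^2\to0,\quad N\to\infty.
\end{equation}
\end{Thm}

We now recall the hypotheses of \cite{BD}. Let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and the infimum, over $r\in(0,R]$, of the averages $(V_dr^d)^{-1}\int_{B(x,r)}f(y)\,dy$. With $G(t):=t\log^+t$ and $p\in\{1,2\}$, set
\begin{gather*}
K_{f,p}(\varepsilon):=\int_{\mathbb{R}^d}\Big(\int_{\mathbb{R}^d}G\big(\big|\log\|x-y\|\big|^p\big)f(y)\,dy\Big)^{1+\varepsilon}f(x)\,dx,\\
Q_f(\varepsilon,R):=\e M_f^{\varepsilon}(\xi,R),\qquad T_f(\varepsilon,R):=\e\, m_f^{-\varepsilon}(\xi,R).
\end{gather*}
Theorem 1 of \cite{BD} asserts \eqref{main1} when $K_{f,1}(\varepsilon_0)$, $Q_f(\varepsilon_1,R_1)$ and $T_f(\varepsilon_2,R_2)$ are finite for some positive values of the parameters. Theorem 2 of \cite{BD} asserts \eqref{main2} under the same assumptions with $K_{f,2}$ in place of $K_{f,1}$.

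\begin{Lem}\label{lem1}
Let $p\in\{1,2\}$. If $K_{f,p}(\varepsilon_0)$ and $Q_f(\varepsilon_1,R_1)$ are finite for some positive $\varepsilon_0,\varepsilon_1,R_1$, then $({\rm L}_p)$ holds.
\end{Lem}

This is checked in a few lines in the Appendix. Both theorems of \cite{BD} therefore follow, with no assumption on $T_f$.

\begin{cor}\label{cor1}
Let $Q_f(\varepsilon_1,R_1)<\infty$ for some $\varepsilon_1,R_1>0$, and let $\varepsilon_0>0$. Then $K_{f,1}(\varepsilon_0)<\infty$ implies \eqref{main1}, and $K_{f,2}(\varepsilon_0)<\infty$ implies \eqref{main2}.
\end{cor}

\begin{remk}
{\normalfont Every bounded density with $\e(\log^+\|\xi\|)^2<\infty$ satisfies $({\rm L}_2)$. This covers the nondegenerate Gaussian laws and all bounded densities with bounded support. It also covers $f(x)=3x^{-1}(\log x)^{-4}$ on $[e,\infty)$, to which the theorems of \cite{BD} do not apply. Indeed, $m_f(x,R)\leq f(x)$ for $x>e$, whence $T_f(\varepsilon,R)\geq\int_e^\infty f^{1-\varepsilon}(x)\,dx=\infty$ for all $\varepsilon,R>0$.}
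\end{remk}

A truncation, described at the end of Section 4, extends the argument to every exponent. For $p=1$ this recovers the sufficiency part of \cite[Theorem 2]{DG}.

\begin{cor}\label{cor2}
If $({\rm L}_p)$ holds for some $p\geq1$, then $\e|H_N-H|^p\to0$ as $N\to\infty$.
\end{cor}

\section{Proof of Theorem 1}

We rely on two textbook facts. The first is the Lebesgue differentiation theorem: for almost all $x\in\mathbb{R}^d$,
\begin{equation}\label{leb}
\frac1{V_dr^d}\int_{B(x,r)}f(y)\,dy\to f(x),\quad r\to0+.
\end{equation}
The second is \cite[Theorem 3.5]{Billingsley}:

\vskip0.2cm
\noindent
(U) If uniformly integrable random variables $Y_N$ converge in law to $Y$, then $Y$ is integrable and $\e Y_N\to\e Y$.

\vskip0.3cm
{\it Step 1. Two tail bounds.} We claim that, for any density $f$, any $N\geq2$ and all $a,t>0$,
\begin{align}
\p(W_1\leq t)&\leq\p(f(\xi)>a)+at,\label{small}\\
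\p(W_1>t)&\leq2\,\p(\|\xi\|>a)+V_d(4a)^d/t.\label{large}
\end{align}
Define $r>0$ by $(N-1)V_dr^d=t$, so that $W_1\leq t$ means $\rho_1\leq r$.

For $j=2,\ldots,N$, conditioning on $X_j$ gives
$$
\p\big(f(X_1)\leq a,\ \|X_1-X_j\|\leq r\big)=\e\int_{B(X_j,r)}f(x)\ind\{f(x)\leq a\}\,dx\leq aV_dr^d.
$$
Summing over $j$ we get $\p(f(X_1)\leq a,\,\rho_1\leq r)\leq at$, which proves \eqref{small}.

If $r\geq2a$, then $\rho_1>r$ forces $\|X_1\|>a$ or $\|X_2\|>a$, and \eqref{large} follows. If $r<2a$, consider the indices $i\leq N$ with $\|X_i\|\leq a$ and $\rho_i>r$. The corresponding balls $B(X_i,r/2)$ are disjoint and lie in $B(0,2a)$. Comparing volumes, we see that there are at most $(4a/r)^d$ such indices. Taking expectations and using symmetry, we obtain
$$
\p(\|X_1\|\leq a,\ \rho_1>r)\leq\frac{(4a)^d}{Nr^d}\leq\frac{V_d(4a)^d}{t},
$$
and \eqref{large} follows again.

\vskip0.3cm
{\it Step 2. Uniform integrability.} Assume $({\rm L}_p)$ for some $p\geq 1$. Then
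$$
Z:=\max\{\log^+f(\xi),\,d\log^+\|\xi\|\}
$$
satisfies $\e Z^p<\infty$. For $s>0$, use \eqref{small} with $t=e^{-2s}$, $a=e^s$, and \eqref{large} with $t=e^{2s}$, $a=e^{s/d}$. This yields
$$
\p(|\log W_1|>2s)\leq g(s):=3\,\p(Z>s)+(1+4^dV_d)e^{-s}.
$$
The function $g$ does not depend on $N$, and $\int_0^\infty s^{p-1}g(s)\,ds<\infty$. Hence the variables $Y_N:=|\frac12\log W_1|^p$ satisfy
$$
\sup_{N\geq2}\e\, Y_N\ind\{Y_N>2c\}\leq 2\sup_{N\geq2}\e(Y_N-c)^+\leq2\int_c^\infty g(u^{1/p})\,du\to0,\quad c\to\infty.
$$
Since $\zeta_1(N)=\log W_1+\gamma$, the family $\{|\zeta_1(N)|^p\}_{N\geq2}$ is uniformly integrable.

\vskip0.3cm
{\it Step 3. The limit law of two summands.} Fix $u,v>0$. For $x,y\in\mathbb{R}^d$, let $B_N$ and $B_N'$ be the closed balls with centers $x$ and $y$ and volumes $u/(N-1)$ and $v/(N-1)$, respectively. By independence, for $N\geq3$,
$$
\p(W_1>u,\,W_2>v\,|\,X_1=x,X_2=y)=\ind\{y\notin B_N,\,x\notin B_N'\}\big(1-\p(\xi\in B_N\cup B_N')\big)^{N-2}.
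$$
Almost every pair $(x,y)$ consists of two distinct points satisfying \eqref{leb}. For such a pair the balls are disjoint when $N$ is large, and the right-hand side equals
$$
\Big(1-\frac{uf(x)+vf(y)+o(1)}{N-1}\Big)^{N-2}\to e^{-uf(x)}e^{-vf(y)}.
$$
Take standard exponential variables $\eta_1,\eta_2$, independent of each other and of the sample. Note that $f(X_i)>0$ a.s. By bounded convergence,
$$
\p(W_1>u,\,W_2>v)\to\e\, e^{-uf(X_1)}e^{-vf(X_2)}=\p\Big(\frac{\eta_1}{f(X_1)}>u,\ \frac{\eta_2}{f(X_2)}>v\Big).
$$
After taking logarithms, this is the convergence of joint survival functions at every point of $\mathbb{R}^2$. Therefore
\begin{equation}\label{law}
(\zeta_1(N),\zeta_2(N))\stackrel{law}{\longrightarrow}(\theta_1,\theta_2),\qquad\theta_i:=\log\eta_i+\gamma-\log f(X_i),
\end{equation}
where $\theta_1$ and $\theta_2$ are independent and identically distributed.

\vskip0.3cm
{\it Step 4. Convergence of the means.} By Step 2 with $p=1$, relation \eqref{law} and (U), the variables $H_N$ and $\theta_1$ are integrable and $\e H_N=\e\zeta_1(N)\to\e\theta_1$. The variable $\log\eta_1+\gamma$ is integrable and has mean zero by the definition of $\gamma$. Thus $\log f(X_1)$ is integrable and $\e\theta_1=H$. $\square$

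\section{Proof of Theorem 2}

As $({\rm L}_2)$ implies $({\rm L}_1)$, we know that $H$ is finite and $\e\theta_1=\e\theta_2=H$. Put $D_i(N):=\zeta_i(N)-H$. By Step 2 with $p=2$, the family $\{D_1^2(N)\}_{N\geq2}$ is uniformly integrable. So is $\{D_1(N)D_2(N)\}_{N\geq2}$, because $2|D_1D_2|\leq D_1^2+D_2^2$ and $D_2(N)$ has the same law as $D_1(N)$. By symmetry,
\begin{equation}\label{square}
\e(H_N-H)^2=\frac1N\,\e D_1^2(N)+\frac{N-1}{N}\,\e D_1(N)D_2(N).
\end{equation}
The first term tends to zero since $\e D_1^2(N)$ is bounded. By \eqref{law}, (U) and independence, the second term tends to $\e(\theta_1-H)(\theta_2-H)=0$. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor2}}. For $c>0$ set $\varphi_c(z):=\max\{-c,\min\{z,c\}\}$ and
$$
H_{N,c}:=\frac1N\sum_{i=1}^N\varphi_c(\zeta_i(N)),\qquad h_c:=\e\varphi_c(\theta_1).
$$
Expand $\e(H_{N,c}-h_c)^2$ as in \eqref{square}. Since $\varphi_c$ is bounded and continuous, \eqref{law} shows that $H_{N,c}\to h_c$ in $L^2$. As $|H_{N,c}|\leq c$, the convergence holds in $L^p$ too. By the Jensen inequality and Step 2,
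$$
\sup_{N\geq2}\e|H_N-H_{N,c}|^p\leq\sup_{N\geq2}\e|\zeta_1(N)|^p\ind\{|\zeta_1(N)|>c\}\to0,\quad c\to\infty.
$$
Also $h_c\to\e\theta_1=H$ as $c\to\infty$, by Step 4 and dominated convergence. It remains to apply the triangle inequality in $L^p$ and to let first $N\to\infty$ and then $c\to\infty$. $\square$

\section{Appendix}

{\it Proof of Lemma \ref{lem1}}. By \eqref{leb}, $f(x)\leq M_f(x,R_1)$ for almost all $x$. Hence $\e f^{\varepsilon_1}(\xi)\leq Q_f(\varepsilon_1,R_1)<\infty$, and $\log^+f(\xi)$ has finite moments of all orders.

If $K_{f,p}(\varepsilon_0)<\infty$, then the inner integral in its definition is finite for at least one $x$. Since $t\leq G(t)+1$ for $t\geq0$, we get $\e\big|\log\|\xi-x\|\big|^p<\infty$ for this $x$. The inequality
$$
\log^+\|\xi\|\leq\log2+\log^+\|x\|+\log^+\|\xi-x\|
$$
now gives $\e(\log^+\|\xi\|)^p<\infty$. $\square$

\begin{thebibliography}{99}
\small

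\bibitem{Beirlant} Beirlant, J., Dudewicz, E.J., Gy\"orfi, L., van der Meulen, E.C.: Nonparametric entropy estimation: an overview. {\it Int. J. Math. Statist. Sci.}, {\bf 6}, 17--39 (1997)

\bibitem{Berrett} Berrett, T.B., Samworth, R.J., Yuan, M.: Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\it Ann. Statist.}, {\bf 47}, 288--318 (2019)

\bibitem{BiauDevroye} Biau, G., Devroye, L.: {\it Lectures on the Nearest Neighbor Method}. Springer, Cham, 2015

\bibitem{Billingsley} Billingsley, P.: {\it Convergence of Probability Measures}, 2nd ed. Wiley, New York, 1999

\bibitem{BD} Bulinski, A., Dimitrov, D.: Statistical estimation of the Shannon entropy. arXiv:1801.02050 (2018)

\bibitem{BD2} Bulinski, A., Dimitrov, D.: Statistical estimation of the Kullback--Leibler divergence. arXiv:1907.00196 (2019)

\bibitem{Delattre} Delattre, S., Fournier, N.: On the Kozachenko--Leonenko entropy estimator. {\it J. Statist. Plann. Inference}, {\bf 185}, 69--93 (2017)

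\bibitem{DG} Devroye, L., Gy\"orfi, L.: On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952 (2021)

\bibitem{KL} Kozachenko, L.F., Leonenko, N.N.: Sample estimate of the entropy of a random vector. {\it Probl. Inform. Transm.}, {\bf 23}, 95--101 (1987)

\bibitem{Kraskov} Kraskov, A., St\"ogbauer, H., Grassberger, P.: Estimating mutual information. {\it Phys. Rev. E}, {\bf 69}, 066138 (2004)

\bibitem{LLC} Liiti\"ainen, E., Lendasse, A., Corona, F.: Bounds on the mean power-weighted nearest neighbour distance. {\it Proc. R. Soc. A}, {\bf 464}, 2293--2301 (2008)

\bibitem{PY03} Penrose, M.D., Yukich, J.E.: Weak laws of large numbers in geometric probability. {\it Ann. Appl. Probab.}, {\bf 13}, 277--303 (2003)

\bibitem{PY11} Penrose, M.D., Yukich, J.E.: Laws of large numbers and nearest neighbor distances. arXiv:0911.0331 (2009)

\bibitem{PY13} Penrose, M.D., Yukich, J.E.: Limit theory for point processes in manifolds. {\it Ann. Appl. Probab.}, {\bf 23}, 2161--2211 (2013)

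\bibitem{Shannon} Shannon, C.E.: A mathematical theory of communication. {\it Bell Syst. Tech. J.}, {\bf 27}, 379--423, 623--656 (1948)

\end{thebibliography}

\end{document}
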